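# When Is the Second Price Auction Prior-Independent Optimal? Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one good to two buyers with independent and identically distributed values and knows only a class that contains their distribution. Allouah and Besbes (2020) proved that, for the class with monotone hazard rate, the second price auction maximizes the worst-case fraction of oracle revenues among dominant-strategy mechanisms. We determine how far this conclusion extends in two directions. First, it holds for every scale-invariant class of regular distributions that is stable under truncation and whose monopoly quantiles are at least an explicit constant $q^*\approx0.265$. No smaller constant has this property. Second, against all regular distributions with coefficient of variation at most $\delta$, the auction is optimal if and only if $\delta\le\delta^*\approx0.824$. We give the exact maximin ratio on this range; at $\delta^*$ it equals $4/7$.

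**Keywords:** prior-independent auctions • maximin ratio • regular distributions • monopoly quantile • coefficient of variation

## 1. Introduction

A second price auction without reserve is efficient and requires no knowledge of the distribution of values. A seller who lacks that knowledge would like to know when the auction is also best for revenues.

Allouah and Besbes (2020) study this question for two buyers, evaluating a mechanism by the worst-case ratio of its revenue to that of an oracle who knows the distribution. They show that the second price auction is optimal against distributions with monotone hazard rate (MHR), where it guarantees 71.53%. Against all regular distributions it is not optimal (Fu et al. 2015). As intuition for the contrast, Allouah and Besbes point out that MHR distributions have coefficient of variation at most one. They also list moment information as a direction for future work.

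This raises two questions. Which property of MHR distributions makes the auction optimal, and how much can it be weakened? Does limited variability suffice?

### 1.1. Summary of Contributions

All results concern two buyers and dominant-strategy mechanisms unless stated otherwise.

Our first result isolates the monopoly quantile, the probability that a buyer accepts the monopoly price. For MHR distributions it is at least $1/e$. We show that a lower bound of $q^*\approx0.265$ makes the auction optimal against any scale-invariant, truncation-stable class of regular distributions, and that $q^*$ is best possible (Theorem 1). The proof solves a control problem over all regular distributions. The usual triangle distributions give only the constant $1/4$, and sharpness comes from a new family.

Our second result concerns regular distributions with coefficient of variation (CV) at most $\delta$. The auction is optimal exactly when
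$$\delta\le\delta^*:=\sqrt{\frac{2(3-\ln4)}{(\ln4)^2}-1}\approx0.824,$$
and we obtain the maximin ratio for every such $\delta$ (Theorem 2). In particular, regularity with $\mathrm{CV}\le1$ yields neither the optimality of the auction nor a guarantee close to 71.53%.

**Table 1.** Maximin ratios with two buyers

| Class | Maximin ratio | Second price optimal? |
|---|---|---|
| MHR (Allouah and Besbes 2020) | 71.53% | Yes |
| Regular, CV ≤ 0.1 | ≈ 95.5% | Yes |
| Regular, CV ≤ 0.25 | ≈ 85.2% | Yes |
| Regular, CV ≤ 0.5 | ≈ 68.0% | Yes |
| Regular, CV ≤ $\delta^*$ | 4/7 | Yes |
| Regular, CV ≤ 1 | between 54.5% and 4/7 | No |

### 1.2. The Remainder of the Paper

Section 2 formulates the problem, and Section 3 gives a test for optimality. Sections 4 and 5 establish the two thresholds. Section 6 presents extensions. Proofs are in the appendix.

### 1.3. Literature Review

For two regular buyers, the second price auction guarantees 50% (Bulow and Klemperer 1996, Dhangwatnotai et al. 2015). Fu et al. (2015) improve on this by randomly marking up the second price. Allouah and Besbes (2020) place the maximin ratio between 51.9% and 55.6%. We borrow their strategy of testing scale-free mechanisms against limits of distributions with an atom at the top.

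Hartline et al. (2025) prove that scale-free mechanisms suffice in general. Using truncated and triangle distributions, they find the best mechanism that never serves the lower bidder, which guarantees about 52.44%. They also report that Anunrojwong (2026) reaches about 52.48% with a mechanism that randomly favors one buyer. Our improving mechanism uses this idea of a favored buyer, and our upper bounds allow for it. Hartline and Johnsen (2021) develop another method for impossibility results.

Moment information has been studied when the seller knows the scale of values, for instance through the mean (Azar et al. 2013, Giannakopoulos et al. 2019, Suzdaltsev 2020). Anunrojwong et al. (2022) study regret under a known bound on values. In our setting the scale is unknown. To our knowledge, neither threshold has appeared before.

## 2. Problem Formulation

Values $v_1,v_2\ge0$ are drawn independently from a distribution $F$ with positive finite mean. Let $\mathcal M$ be the set of measurable, possibly randomized, dominant-strategy incentive compatible and ex post individually rational mechanisms. Write $\mathrm{Rev}(m,F)$ for expected revenue and $\mathrm{opt}(F)$ for its supremum over $\mathcal M$. Define
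$$R(m,F)=\frac{\mathrm{Rev}(m,F)}{\mathrm{opt}(F)},\qquad \mathcal R(\mathcal F)=\sup_{m\in\mathcal M}\inf_{F\in\mathcal F}R(m,F).$$
The second price auction $m_{spa}$ is *optimal against* $\mathcal F$ if it attains this supremum.

Let $v(q)$ be the value at upper quantile $q$, and let $J(q)=qv(q)$ be the revenue curve. We call $F$ *regular* if $J$ is concave, which allows an atom at the top of the support. The *monopoly quantile* $q_F$ is the largest maximizer of $J$. The *truncation* $F^T$ is the law of $\min\{v_1,v(q_F)\}$, and $F$ is *truncated* if $F=F^T$.

**Definition 1.** A class of regular distributions is *scale invariant* if it is closed under multiplying values by positive constants. It is *truncation stable* if, for each member $F$, the distribution $F^T$ is a weak limit of members with uniformly bounded supports. This holds in particular if $F^T$ is itself a member.

### 2.1. Review of Some Known Results

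Let $\bar J(q)=\max_{q'\le q}J(q')$. For regular $F$ (Myerson 1981, Dhangwatnotai et al. 2015),
$$\mathrm{Rev}(m_{spa},F)=2\int_0^1J,\qquad \mathrm{opt}(F)=2\int_0^1\bar J. \tag{1}$$
Truncation lowers both quantities by the same amount. Hence
$$R(m_{spa},F^T)\le R(m_{spa},F), \tag{2}$$
with strict inequality if $F\ne F^T$ and the right side is below one.

We normalize a truncated distribution to have top value 1 and write $b=q_F$. Then $J(q)=q$ on $[0,b]$, $J$ is nonincreasing on $[b,1]$, and $\mathrm{opt}(F)=b(2-b)$. Concavity gives $R(m_{spa},F)\ge1/(2-b)$. Equality holds for the *triangle distribution*
$$v_b(q)=\min\Big\{1,\frac{b(1-q)}{(1-b)q}\Big\},$$
which is understood to be the constant 1 when $b=1$.

We also use Theorem 1 of Hartline et al. (2025). It concerns two buyers and any class of finite-mean distributions closed under scaling. It states that every guarantee achieved in $\mathcal M$ is also achieved by a *scale-free* mechanism, one whose allocation is unchanged when both bids are rescaled.

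## 3. A Test for Optimality

Let
$$G_F(\gamma)=\gamma\,\mathbb E_F[v_2\mathbf 1\{v_1\ge\gamma v_2\}]$$
be the revenue from offering one buyer $\gamma$ times the other's bid.

**Proposition 1.** *Let $F$ be truncated and regular.*

*(i) Suppose $G_F(\gamma)\le G_F(1+)$ for all $\gamma>1$. If $F$ is a weak limit of members of a scale-invariant regular class $\mathcal F$ with uniformly bounded supports, then $\mathcal R(\mathcal F)\le R(m_{spa},F)$.*

*(ii) Suppose $G_F(\gamma)>G_F(1+)$ for some $\gamma>1$. Then some scale-free mechanism earns strictly more than $m_{spa}$ against $F$, and its revenue is lower semicontinuous under weak convergence of distributions.*

The relevant comparison is with $G_F(1+)$, which excludes the revenue from ties. The reason is that a seller can mark up the price for one buyer and still sell to the other when the bids are close.

## 4. Classes with Large Monopoly Quantiles

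### 4.1. The Threshold

For $k\in[0,1)$, let
$$\chi(k)=\frac{\exp\big(-\arctan\frac{k}{1-k}\big)}{\sqrt{k^2+(1-k)^2}},$$
and let $j(k)$ be the unique root in $[3/4,1)$ of
$$4j^3-3j^2=3k^2-8k^3+6k^4. \tag{3}$$
Define
$$\beta(k)=\chi(k)\frac{1-j(k)}{1-k},\qquad q^*=\sup_{0\le k<1}\beta(k).$$
Numerically, $q^*\approx0.265$, attained near $k=0.15$. Our proofs use only the bounds $1/4\le q^*<1/3$, which are established in Appendix B.

**Proposition 2.** *(i) Let $F$ be truncated and regular. If $q_F\ge q^*$, or if $F$ is a triangle with $q_F\ge1/4$, then $G_F$ is nonincreasing on $(1,\infty)$.*

*(ii) For every $k\in[0,1)$ and $0<b<\beta(k)$, there is a truncated regular $F$ with $q_F=b$ and $G_F(\gamma)>G_F(1+)$ for some $\gamma>1$. For $k=0$, where $\beta(0)=1/4$, it is the triangle.*

The proof treats the density of $F$ as a control, chosen to make a markup as profitable as possible. Regularity bounds this control. We construct the value function explicitly, and the same function handles every markup.

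### 4.2. Optimality of the Second Price Auction

**Theorem 1 (Monopoly Quantile Threshold).** *Consider two buyers.*

*(i) The second price auction is optimal against every nonempty, scale-invariant, truncation-stable class of regular distributions whose members all satisfy $q_F\ge q^*$.*

*(ii) Statement (i) is false if $q^*$ is replaced by any smaller constant.*

MHR distributions satisfy $q_F\ge1/e>q^*$ (Hartline et al. 2008). They are truncation stable, since one can let the hazard rate blow up just above the monopoly price. Theorem 1 therefore contains the optimality statement of Allouah and Besbes (2020), and it does not require finding a worst-case distribution.

The theorem also covers classes with no hazard rate condition. One example is the class of regular distributions supported in $[\theta,3\theta]$ for some unknown $\theta>0$, where $q_F\ge1/3$.

## 5. Regular Distributions with Limited Variability

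For $\delta>0$, let $\mathcal F_\delta$ be the class of regular distributions with $\mathrm{CV}\le\delta$. With $L=\ln(1/b)$, the mean, CV and standard deviation of the triangle $v_b$ are
$$\mu_b=\frac{bL}{1-b},\qquad \Delta(b)=\sqrt{\frac{2(e^L-1-L)}{L^2}-1},\qquad\sigma_b=\mu_b\Delta(b).$$
The function $\Delta$ decreases from $\infty$ to $0$, and $\delta^*=\Delta(1/4)$.

### 5.1. Worst-Case Distributions

**Proposition 3.** *Let $F$ be truncated and regular, with top value 1 and $q_F=b<1$.*

*(i) If $b\le1/2$ and $F$ is not a triangle, then some triangle has the same ratio $R(m_{spa},\cdot)$ and strictly smaller CV.*

*(ii) If $b\ge1/2$, then some shifted triangle $\ell+(1-\ell)v_b$ with $0\le\ell\le b$ has the same ratio and no larger CV.*

### 5.2. Characterization of the Maximin Ratio

**Theorem 2 (Variability Threshold).** *With two buyers, the worst-case ratio of the second price auction against $\mathcal F_\delta$ is*
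$$\rho(\delta)=\min_{0<b<1}\frac1{b(2-b)}\left(1-\frac{1-b}{1+(\sigma_b/\delta-\mu_b)^+}\right). \tag{4}$$
*For $\delta\ge\Delta(1/2)\approx0.527$, this equals $1/(2-\Delta^{-1}(\delta))$. Furthermore,*
$$\mathcal R(\mathcal F_\delta)=\rho(\delta)\ \text{ if }\delta\le\delta^*,\qquad \mathcal R(\mathcal F_\delta)>\rho(\delta)\ \text{ if }\delta>\delta^*.$$
*The same statements hold if $\mathcal F_\delta$ is restricted to distributions with densities.*

In particular, $\mathcal R(\mathcal F_{\delta^*})=4/7$. At $\delta=1$ we obtain $54.5\%<\mathcal R(\mathcal F_1)\le4/7$. Knowing that values are MHR is thus worth more than 14 percentage points beyond knowing that they are regular with $\mathrm{CV}\le1$.

## 6. Extensions and Concluding Remarks

### 6.1. An Adversarially Selected Number of Buyers

**Proposition 4.** *Suppose the second price auction is optimal against a regular class with two buyers. Then it remains optimal, with the same ratio, when nature also selects the number of buyers $n\ge2$ and the mechanism may depend on $n$.*

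This applies to the classes of Theorem 1(i) and to $\mathcal F_\delta$ for $\delta\le\delta^*$.

### 6.2. Limited Variability without Regularity

**Proposition 5.** *With two buyers, the class $\mathcal G_\delta$ of all distributions with $\mathrm{CV}\le\delta$ satisfies*
$$\frac1{2+2\delta^2}\le\mathcal R(\mathcal G_\delta)\le\frac1{1+2\delta^2}.$$

On its own, the condition $\mathrm{CV}\le1$ therefore guarantees at most one third of oracle revenues.

### 6.3. Future Directions

We have not identified an optimal mechanism for $\delta>\delta^*$. It would also be useful to find both thresholds for a fixed number of buyers $n\ge3$.

## Appendix A. Proof of Proposition 1

Let $S=\mathbb E_F\min\{v_1,v_2\}$ and $D=\mathbb E_F[v_2\mathbf 1\{v_1=v_2\}]$. By symmetry,
$$G_F(1)=\frac{S+D}2,\qquad G_F(1+)=\frac{S-D}2.$$
Also $G_F(\gamma)=\mathbb E\,\Pi(\gamma v_2)$, where $\Pi(p)=p\Pr(v_1\ge p)$ is continuous and nondecreasing on $[0,1]$. Hence $G_F(\gamma)\uparrow G_F(1)$ as $\gamma\uparrow1$.

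**(i)** It suffices to consider a scale-free mechanism $m$. Regular distributions have no atom at zero, so we may write its allocations as $\xi_i(v_i/v_{-i})$. Each $\xi_i$ is nondecreasing, and $\xi_1(r)+\xi_2(1/r)\le1$. Put
$$a=\sum_i\xi_i(1-),\qquad c=\sum_i\xi_i(1),\qquad d=\sum_i\xi_i(1+).$$
Feasibility gives $c\le1$ and $a+d\le2$.

Let $F_n\to F$ be the approximating sequence, with corresponding quantities $S_n,D_n$. Myerson's payment identity and individual rationality give
$$\mathrm{Rev}(m,F_n)\le\sum_i\int_{\gamma\ne1}G_{F_n}\,d\xi_i+(c-a)\frac{S_n+D_n}2+(d-c)\frac{S_n-D_n}2.$$
The supports are uniformly bounded, so $S_n\to S$ and the functions $G_{F_n}$ are uniformly bounded. The portmanteau theorem gives $\limsup G_{F_n}\le G_F$ pointwise and, along a subsequence, $D_n\to D'\in[0,D]$.

Multipliers below one have total mass at most $a$, and those above one have total mass at most $2-d$. By the reverse Fatou lemma, the upper limit of the revenue is at most
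$$a\frac{S+D}2+(2-d)\frac{S-D}2+(c-a)\frac{S+D'}2+(d-c)\frac{S-D'}2.$$
This equals
$$S+\tfrac12(a+d-2)(D-D')+(c-1)D'\le S.$$
Posting a price just below 1 shows that $\liminf\mathrm{opt}(F_n)\ge b(2-b)=\mathrm{opt}(F)$. The claim follows.

**(ii)** Take $\gamma'\in[1/\gamma,1)$. Sell to buyer 1 at price $\gamma v_2$ if $v_1>\gamma v_2$, and to buyer 2 at price $\gamma'v_1$ if $v_2>\gamma'v_1$. The two events are disjoint, so this mechanism is in $\mathcal M$.

Since $F$ has only one atom, the revenue is $G_F(\gamma)+G_F(\gamma')$. For $\gamma'$ near one this exceeds $G_F(1+)+G_F(1)=S$. Payments are nonnegative and lower semicontinuous in the bids, which gives the last assertion. ∎

## Appendix B. Proofs for Section 4

### B.1. The Constants

Extend $\chi$ by $\chi(1)=e^{-\pi/2}<1/4$, and put $Y(k)=(1-k)/\chi(k)$. Differentiation gives
$$\frac{\chi'}{\chi}=-\frac{2k}{k^2+(1-k)^2},\qquad \frac{Y'}{Y}=-\frac{(1-2k)^2}{(1-k)(k^2+(1-k)^2)}.$$
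Thus $\chi$ decreases from 1, and $Y$ decreases from 1 to 0.

The right side of (3) has derivative $6k(1-2k)^2$, so it increases from 0 to 1. It exceeds $4k^3-3k^2$ by $6k^2(1-k)^2$. Hence $j$ is well defined and increasing, with $j(k)\ge k$. In particular, $\beta(k)\le\chi(k)$ and $\beta(0)=1/4$.

To see that $q^*<1/3$, write $\beta=(1-j)/Y$ and consider three ranges.

- On $[0,1/2]$, we have $\beta\le1/(4Y(1/2))<0.323$.
- On $[1/2,4/5]$, we have $j>0.795$ and $1/Y<1.611$, so $\beta<0.331$.
- On $[4/5,1)$, we have $\beta\le\chi(4/5)<0.323$.

### B.2. The Value Function

Fix $k\in[0,1]$. Put $y_0=Y(k)$ and $\bar m(q)=q(1-y_0q)$. We define a function $\Theta\ge0$ in two pieces. On the *upper branch* $[\chi(k),1]$, set
$$\Theta(\chi(t))=t^2\chi(t),\qquad 0\le t\le k.$$
If $k<1$, then on the *lower branch* $(0,\chi(k))$ write $w=1-y_0q\in(k,1)$ and set
$$y_0w\,\Theta(q)=k^3(1-k)+\int_k^wt(1-t)\,dt. \tag{5}$$
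The two pieces agree at $\chi(k)$.

**Lemma 1.** *Let $q\in[\beta(k),1]$, or $q\in[\chi(1),1]$ if $k=1$. Then $\Theta(q)\le\bar m(q)$, and*
$$-m\Theta'(q)\ge(1-m/q)\,(m-\Theta(q))^+\qquad\text{for }0\le m\le\bar m(q). \tag{6}$$
*If $k<1$ and $0<q<\beta(k)$, then $\Theta(q)>\bar m(q)$.*

**Proof.** On the upper branch, at $q=\chi(t)$, the formula for $\chi'/\chi$ gives $-\Theta'(q)=(1-t)^2\ge0$. Therefore
$$-m\Theta'-(1-m/q)(m-\Theta)=q\,(m/q-t)^2, \tag{7}$$
which proves (6). Since $y_0\le Y(t)$, we also have $\Theta=t^2q\le tq\le\bar m$.

On the lower branch $\bar m=qw$, and (5) gives three identities:
$$-\bar m\,\Theta'=(1-\bar m/q)(\bar m-\Theta), \tag{8}$$
$$6y_0w(\bar m-\Theta)=(3k^2-8k^3+6k^4)-(4w^3-3w^2), \tag{9}$$
$$y_0w(\Theta-qw^2)=\int_k^wt(1-2t)^2dt. \tag{10}$$
By (9), $\Theta\le\bar m$ exactly when $w\le j(k)$, that is, when $q\ge\beta(k)$. In that range (8) gives $\Theta'\le0$.

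By (10), $\bar m^2\le q\Theta$. The function $m\mapsto(1-m/q)(1-\Theta/m)$ increases on $(0,\sqrt{q\Theta}\,]$. On $(0,\bar m]$ it is therefore at most its value at $\bar m$, which is $-\Theta'$ by (8). This proves (6). ∎

### B.3. Proof of Proposition 2

The case $b=1$ is trivial, so assume $b<1$.

**Step 1: Consequences of regularity.** On $[0,1]$, let $Q(p)=\Pr(v_1\ge p)$, $\Pi(p)=pQ(p)$ and $M(p)=-pQ'(p)$. We use one-sided derivatives at kinks. When $q=Q(p)\in(b,1)$,
$$-Q'(p)=\frac{q^2}{J(q)-qJ'(q)}\le\frac1b,$$
and $Q$ is Lipschitz.

Let $1/y(p)$ be the point at which the tangent to $J$ at $Q(p)$ meets the horizontal axis. Set $y=0$ for a horizontal tangent and $y=1$ below the support. Since $J$ is concave and nonnegative, $y$ takes values in $[0,1]$ and is nonincreasing in $p$. The formula for $Q'$ gives
$$M=Q(1-yQ),\qquad \frac{p\Pi'}{\Pi}=1-\frac MQ=yQ. \tag{11}$$
In particular, the elasticity $p\Pi'/\Pi$ is nonnegative and nonincreasing.

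**Step 2: The derivative of $G_F$.** For $0<s<1$,
$$G_F(1/s)=\mathbb E[\Pi(v_2/s)\mathbf 1\{v_2\le s\}]=\int_0^1\big(Q(sp)-Q(s)\big)\Pi'(p)\,dp.$$
This is Lipschitz in $s$. Since $\Pi(1)=b$, for almost every $s$ we have
$$s\frac{d}{ds}G_F(1/s)=bM(s)-\int_0^1M(sp)\Pi'(p)\,dp. \tag{12}$$

**Step 3: Proof of (i).** Fix $s$ and choose $k$ with $Y(k)=y(s)$. For $p\in(0,1]$, write $q=Q(sp)$ and $m=M(sp)$.

Lemma 1 applies at each such $q$ because $q\ge b\ge q^*$. For a triangle we have $y\equiv1$ and $k=0$, so $b\ge1/4$ suffices.

By Step 1,
$$m\le\bar m(q),\qquad 0\le\frac{p\Pi'(p)}{\Pi(p)}\le1-\frac mq.$$
Using (6), for almost every $p$,
$$\frac d{dp}\big[\Pi(p)\Theta(Q(sp))\big]=\Pi'\Theta-\frac{\Pi}{p}\,m\Theta'\ \ge\ \Pi'\Theta+\Pi'(m-\Theta)^+\ \ge\ \Pi'm. \tag{13}$$
Integrating and applying Lemma 1 once more,
$$\int_0^1M(sp)\Pi'(p)\,dp\le b\,\Theta(Q(s))\le b\,\bar m(Q(s))=bM(s).$$
So (12) is nonnegative, and $G_F$ is nonincreasing on $(1,\infty)$.

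**Step 4: Proof of (ii).** Fix $k<1$ and $b<\beta(k)$. Define $z(q)=1/Y(k)$ on $[b,\chi(k)]$, and $z(\chi(t))=1/Y(t)$ for $0\le t\le k$. This function is continuous and nonincreasing, with $z(q)>q$ for $q<1$.

Let $J(q)=q$ on $[0,b]$, and continue $J$ by the equation $J'=-J/(z-q)$. On $(b,1)$, $J$ is positive, decreasing and continuously differentiable. On each branch,
$$J''=\frac{Jz'}{(z-q)^2}\le0.$$
Thus $J$ is the revenue curve of a truncated regular distribution with $q_F=b$. When $k=0$ it is the triangle.

For this distribution, (11) gives $M=tq$ at $q=\chi(t)$ on the upper branch and $M=\bar m(q)$ on the lower branch. By (7) and (8), $(\Pi\,\Theta(Q))'=\Pi'M$, and hence $\int_0^1M\Pi'=b\,\Theta(b)$.

Since $M$ is bounded and continuous, as $s\uparrow1$ the right side of (12) tends to $b(\bar m(b)-\Theta(b))$. This is negative by Lemma 1. Therefore $G_F(\gamma)>G_F(1+)$ for $\gamma$ slightly above one. ∎

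### B.4. Proof of Theorem 1

For (i), take any $F\in\mathcal F$. Its truncation has the same monopoly quantile. Propositions 2(i) and 1(i), together with (2), give
$$\mathcal R(\mathcal F)\le R(m_{spa},F^T)\le R(m_{spa},F).$$
Now take the infimum over $F$.

For (ii), let $0\le q<q^*$, and choose $k$ and $b$ with $q<b<\beta(k)$. Let $\mathcal F$ consist of all rescalings of the distribution in Proposition 2(ii). This class is scale invariant and truncation stable. The mechanism of Proposition 1(ii) and $m_{spa}$ each have a constant ratio on it, and the former ratio is strictly larger. ∎

## Appendix C. Proofs for Section 5

In this appendix $v$ and $v_t$ denote quantile functions. Moments are taken with respect to a uniform $q\in(0,1)$.

### C.1. Proof of Proposition 3(i)

Put $\varepsilon=1-b$, $L=\ln(1/b)$ and $c=1-\varepsilon/L$. Since $\varepsilon\le L\le\varepsilon/b$, we have $0\le c\le\varepsilon$.

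**Step 1: A mixture representation.** Let $\tilde J=(J-\varepsilon qv_b)/b$. It equals $q$ on $[0,b]$ and $J/b-(1-q)$ on $[b,1]$. It is concave because $J'(b+)\le0$, and $\tilde J(1)\ge0$. Hence
$$q-\tilde J(q)=\int(q-t)^+\nu(dt)$$
for a measure $\nu$ on $[b,1)$ with $\int(1-t)\,d\nu\le1$.

Now $qv_t(q)=q-(q-t)^+/(1-t)$. Let $\pi$ be the probability measure equal to $(1-t)\nu(dt)$ on $[b,1)$, with its remaining mass at $t=1$. Then
$$v=\varepsilon v_b+b\int v_t\,\pi(dt). \tag{14}$$
Write $\int t\,d\pi=b+\varepsilon x$. Since $F$ is not a triangle, $x\in(0,1]$.

The second price revenue is linear in $v$ and equals $t$ at $v_t$. Thus $R(m_{spa},F)=(1+\varepsilon x)/(1+\varepsilon)$. The triangle with this ratio has parameter $b'=1-\varepsilon'$, where
$$\varepsilon'=\varepsilon\,\frac{1-x}{1+\varepsilon x}.$$

**Step 2: The mean.** The function $\mu_t=\int_0^1 t/(t+(1-t)p)\,dp$ is concave in $t$. Its derivative at $b$ is $(L-\varepsilon)/\varepsilon^2$. By (14),
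$$\mathbb Ev\le\mu_b+\frac{bx(L-\varepsilon)}{\varepsilon}=\mu_b(1+cx). \tag{15}$$

**Step 3: The standard deviation.** Let $\psi(q)=(L+1)/q-1/q^2$. Let $\bar\psi(t)$ be its average under the density $2(q-t)/(1-t)^2$ on $[t,1]$. On $[b,1]$ we have $\mu_b-v_b=(b/\varepsilon)q\psi$. Hence, for $b\le t<1$,
$$\mathrm{Cov}(v_t,v_b)=\int_0^1(1-v_t)(\mu_b-v_b)=\frac{b(1-t)}{2\varepsilon}\,\bar\psi(t). \tag{16}$$

We claim that $\bar\psi(b)\le\psi(1)=L$. By (16), $\bar\psi(b)=2\sigma_b^2/b$, so the claim is equivalent to
$$H(L):=L(e^L-2+e^{-L})-4\big(e^L-1-L-L^2/2\big)\ge0.$$
Here $H(0)=H'(0)=H''(0)=0$, and
$$H'''(L)=(L-1)e^L+(3-L)e^{-L}.$$
This is clearly positive for $L\ge1$. For $L\le1$ it is positive because $(1-L)e^{2L}\le e/2<3-L$. The claim follows.

Since $\psi$ is concave in $1/q$, the set $\{q\in[b,1]:\psi(q)\ge\bar\psi(b)\}$ is an interval. By the claim it contains 1. So $\psi-\bar\psi(b)$ changes sign only from negative to positive, and it integrates to zero against $q-b$. The ratio $(q-t)^+/(q-b)$ is nondecreasing in $q$, which gives $\bar\psi(t)\ge\bar\psi(b)$.

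Consequently $\mathrm{Cov}(v_t,v_b)\ge\sigma_b^2(1-t)/\varepsilon$, which also holds at $t=1$. By (14) and the Cauchy–Schwarz inequality,
$$\mathrm{sd}(v)\ge\frac{\mathrm{Cov}(v,v_b)}{\sigma_b}\ge\sigma_b(1-bx). \tag{17}$$

**Step 4: Comparison.** Let $L'=\ln(1/b')$. As a function of $L$, $\Delta^2$ is a power series with positive coefficients and no constant term. Hence $\Delta(b')^2/\Delta(b)^2\le L'/L$.

The function $h(u)=-\ln(1-u)/u$ is increasing and convex, with $h(0)=1$. Since $\varepsilon'\le(1-x)\varepsilon$, we get $h(\varepsilon')/h(\varepsilon)\le1-cx$. Therefore
$$\frac{L'}L\le\frac{(1-x)(1-cx)}{1+\varepsilon x}\le\frac{1-x}{(1+cx)^2}<\frac{(1-bx)^2}{(1+cx)^2}.$$
The second inequality uses $c\le\varepsilon$. The third uses $b\le1/2$ and $x>0$. By (15) and (17), the last expression is at most $\mathrm{CV}(F)^2/\Delta(b)^2$. Hence $\Delta(b')<\mathrm{CV}(F)$. ∎

### C.2. Proof of Proposition 3(ii)

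The revenue curve $J_u$ of $u=\ell+(1-\ell)v_b$ is linear from $(b,b)$ to $(1,\ell)$. On $[b,1]$, $J$ lies between the lines for $\ell=0$ and $\ell=b$. So we can choose $\ell\in[0,b]$ with $\int J_u=\int J$, and the two ratios then agree.

On $[b,1]$, the difference $J-J_u$ is concave, vanishes at $b$ and has integral zero. It is therefore first nonnegative and then nonpositive.

Let $\alpha=\mathbb Eu^2/\mathbb Eu\le1$. On $[b,1]$, write $u=b(1+A)/q-A$ with $A\ge0$. Since $b\ge1/2$,
$$\frac d{dq}\,\frac{u-\alpha}q=\frac{(A+\alpha)q-2b(1+A)}{q^3}\le0.$$
Using $\mathbb E[u(u-\alpha)]=0$, we obtain
$$\mathbb E[v(u-\alpha)]=\int_b^1(J-J_u)\frac{u-\alpha}q\,dq\ge0.$$
By Cauchy–Schwarz, $\mathbb Ev^2\,\mathbb Eu^2\ge\alpha^2(\mathbb Ev)^2$. This is the inequality $\mathrm{CV}(v)\ge\mathrm{CV}(u)$. ∎

### C.3. Proof of Theorem 2

**Existence of a worst case.** Normalize the mean to one, so that $v(q)\le\sqrt{(1+\delta^2)/q}$. By Helly's theorem, dominated convergence and Fatou's lemma, the normalized class is weakly compact. Along a convergent sequence, the concave curves $J$ converge locally uniformly on $(0,1)$ and are uniformly small near zero. So both quantities in (1) are continuous, and $R(m_{spa},\cdot)$ attains its minimum.

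The minimum is below one, because the class contains nondegenerate triangles. Truncation does not raise the CV. Indeed, if $a_1(r)$ and $a_2(r)$ are the first two moments of $\min\{v,r\}$, then almost everywhere
$$\Big(\frac{a_2}{a_1^2}\Big)'=\frac{2\Pr(v>r)\,(ra_1-a_2)}{a_1^3}\ge0.$$
By (2), every minimizer is therefore truncated.

**The value.** A minimizer with $b\le1/2$ is a triangle. Otherwise Proposition 3(i) gives a triangle with the same ratio and $\mathrm{CV}<\delta$, and slightly lowering its parameter lowers the ratio. A minimizer with $b\ge1/2$ can be replaced by a shifted triangle, by Proposition 3(ii).

The shifted triangle belongs to $\mathcal F_\delta$ exactly when $\ell/(1-\ell)\ge\sigma_b/\delta-\mu_b$. For $\ell\le b$, its ratio is
$$\frac{1-(1-\ell)(1-b)}{b(2-b)}.$$
This expression increases with $\ell$ and exceeds one when $\ell>b$. Taking the smallest feasible $\ell\ge0$ yields (4).

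Now let $\delta\ge\Delta(1/2)$ and $b_\delta=\Delta^{-1}(\delta)$. Every minimizer satisfies
$$\frac1{2-b}\le\rho(\delta)\le\frac1{2-b_\delta},$$
so $b\le b_\delta\le1/2$. It is thus a triangle, and the CV constraint forces $b=b_\delta$. In this range the minimizer is unique up to scale.

**Optimality for $\delta\le\delta^*$.** A minimizer either has $b>1/2>q^*$, or is a triangle with $\Delta(b)\le\delta^*$ and hence $b\ge1/4$. In both cases, Propositions 2(i) and 1(i) give $\mathcal R(\mathcal F_\delta)\le\rho(\delta)$.

**Suboptimality for $\delta>\delta^*$.** The unique normalized minimizer $F^\circ$ is a triangle with $b<1/4$. Propositions 2(ii) and 1(ii) give a scale-free mechanism $m^\circ$ and a number $\eta>0$ such that
$$U=\{F:R(m^\circ,F)>\rho(\delta)+\eta\}$$
is an open neighborhood of $F^\circ$ in the normalized class. By compactness, $R(m_{spa},F)\ge\rho(\delta)+\eta'$ outside $U$ for some $\eta'>0$.

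Run $m^\circ$ with probability $\lambda$ and $m_{spa}$ otherwise. The resulting guarantee is at least
$$\min\{\rho(\delta)+\lambda\eta,\ (1-\lambda)(\rho(\delta)+\eta')\},$$
which exceeds $\rho(\delta)$ for small $\lambda>0$.

**Densities.** Let $v$ be a minimizer, and consider the quantile functions $v(q)+(1+1/\delta-q)/n$. They are regular and uniformly bounded, have densities, and converge uniformly to $v$. They lie in $\mathcal F_\delta$, because the standard deviation rises by at most $1/n$ and the mean by at least $1/(n\delta)$.

Restricting to densities therefore leaves the auction's guarantee unchanged, and Proposition 1(i) still applies. The strict improvement for $\delta>\delta^*$ carries over to the smaller class. ∎

## Appendix D. Proofs for Section 6

**Proof of Proposition 4.** With $n$ buyers, the second price revenue is $n(n-1)\int_0^1J(q)(1-q)^{n-2}dq$. The oracle revenue is the same expression with $\bar J$ in place of $J$. Their ratio is the average of the nonincreasing function $J/\bar J$ under a density proportional to $\bar J(q)(1-q)^{n-2}$.

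As $n$ grows, this density decreases in the likelihood ratio order, so the ratio does not fall. The auction's worst case is thus at $n=2$, where by assumption no mechanism has a better guarantee. ∎

**Proof of Proposition 5.** Put $K=1+\delta^2$. The upper bound uses the Bernoulli argument of Allouah and Besbes (2020, Lemma 2). Let values equal 1 with probability $p=1/K$ and 0 otherwise. A scale-free mechanism collects nothing when a bid is zero. Its ratio is therefore at most $p^2/(p(2-p))=1/(2K-1)$.

For the lower bound, write $Q(p)=\Pr(v_1\ge p)$ and fix $r>0$ with $q=Q(r)>0$. Let
$$\bar q=\frac1r\int_0^rQ\ge q,\qquad I=\int_r^\infty Q.$$
Since $Q\ge q$ below $r$ and $Q\le q$ above $r$,
$$\mathbb Ev_1^2=2\int_0^\infty pQ(p)\,dp\ge q\,(r+I/q)^2,\qquad \mathbb Ev_1\le\bar q\,(r+I/q).$$
Thus $\bar q^2\ge q/K$. The second price revenue is $\int_0^\infty Q^2\ge r\bar q^2\ge rQ(r)/K$. Since $\mathrm{opt}(F)\le2\sup_r rQ(r)$, the ratio is at least $1/(2K)$. ∎

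## References

Allouah A, Besbes O (2020) Prior-independent optimal auctions. *Management Sci.* 66(10):4417–4432.

Anunrojwong J (2026) Random-favorite mechanism, as reported in Section 1.1 of the revised version of Hartline et al. (2025).

Anunrojwong J, Balseiro SR, Besbes O (2022) On the robustness of second-price auctions in prior-independent mechanism design. arXiv:2204.10478.

Azar P, Daskalakis C, Micali S, Weinberg SM (2013) Optimal and efficient parametric auctions. *Proc. 24th ACM-SIAM Sympos. Discrete Algorithms*, 596–604.

Bulow J, Klemperer P (1996) Auctions versus negotiations. *Amer. Econom. Rev.* 86(1):180–194.

Dhangwatnotai P, Roughgarden T, Yan Q (2015) Revenue maximization with a single sample. *Games Econom. Behav.* 91:318–333.

Fu H, Immorlica N, Lucier B, Strack P (2015) Randomization beats second price as a prior-independent auction. *Proc. 16th ACM Conf. Econom. Comput.*, 323.

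Giannakopoulos Y, Poças D, Tsigonias-Dimitriadis A (2019) Robust revenue maximization under minimal statistical information. arXiv:1907.04220.

Hartline J, Johnsen A (2021) Lower bounds for prior independent algorithms. arXiv:2107.04754.

Hartline J, Johnsen A, Li Y (2025) Scale-robust auctions. arXiv:2510.21231, revised version.

Hartline J, Mirrokni V, Sundararajan M (2008) Optimal marketing strategies over social networks. *Proc. 17th Internat. Conf. World Wide Web*, 189–198.

Myerson RB (1981) Optimal auction design. *Math. Oper. Res.* 6(1):58–73.

Suzdaltsev A (2020) Distributionally robust pricing in independent private value auctions. arXiv:2008.01618.
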